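# Half a derivative: the smoothness threshold for Gaussian process enclosures

Claude

*Autonomous unpublished manuscript*

## Abstract

The Distributed Bayesian (D-Bay) solver relies on a property of the Brownian bridge: wherever the samples are placed, its posterior mean plus one suitably scaled standard deviation lies above a Lipschitz utility function of one variable. This work determines how smooth a utility function of $d\ge3$ variables must be for such an enclosure to exist. The standard Hilbert space argument requires Hölder smoothness $\alpha\ge d/2$. We show that the threshold is $(d-1)/2$. For every $\alpha>(d-1)/2$ we construct a continuous kernel whose band encloses all of $C^\alpha$ for all sample sets. For $\alpha\le(d-1)/2$ this is impossible under a mild regularity condition, which the constructed kernel and the usual kernels satisfy. For $\alpha\le(d-3)/2$ it is impossible for every continuous kernel. In particular, no continuous kernel encloses the Lipschitz functions of five or more variables.

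## 1. Introduction

In a continuous Distributed Constraint Optimization Problem (DCOP), agents assign values to real variables in order to optimize an aggregate of utility functions. Fransman et al. (2020) proposed the solver D-Bay, in which every agent selects its samples by Bayesian optimization. Their convergence analysis uses the Dirichlet kernel, which is the covariance of the Brownian bridge on $[0,1]$. They show that, if the kernel scale is at least the Lipschitz constant, the posterior mean plus the posterior standard deviation is an upper bound on the utility. No assumption is made on the spacing of the samples. This matters, because an optimizer clusters its samples.

The DCOP framework allows an agent to hold several variables, whereas the Dirichlet kernel models only one. This raises the question of which utility functions of $d$ variables can be enclosed in the same way, if the kernel may be chosen freely.

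The standard answer is to choose a kernel whose native space contains the utility functions. For the Hölder class $C^\alpha$ this requires $\alpha\ge d/2$. However, membership of the native space bounds the sum of the squares of all successive standardized prediction errors, while an enclosure only bounds each error separately. An enclosure may therefore exist at lower smoothness.

This article makes three contributions.

- Firstly, for every $\alpha>(d-1)/2$ a continuous kernel is constructed that encloses $C^\alpha$ for all sample sets (Theorem 1).
- Secondly, for $d\ge3$ this exponent is shown to be optimal among regular kernels, with failure at the endpoint. Without regularity, at most one further derivative can be gained (Theorem 2).
- Lastly, the same obstruction is shown to affect the maxima that the agents of D-Bay exchange as utility messages (Corollary 1).

Section 2 discusses earlier error bounds, and Section 3 gives the definitions. The kernel is constructed in Section 4. Both theorems are proved in Section 5 and applied to D-Bay in Section 6. Section 7 concludes and states what remains open.

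## 2. Error bounds for Gaussian processes

Existing bounds on the error of the posterior mean can be divided into three classes.

**Native space bounds** hold for all sample sets and assume that the function lies in the reproducing kernel Hilbert space (Kanagawa et al., 2025; Fiedler et al., 2021). Schölpple and Steinwart (2023) characterized the smoothness classes that fit into such a space. For a bounded kernel, $C^\alpha$ does not fit if $\alpha<d/2$.

**Bounds beyond the native space** admit rougher functions and restrict the sample set. The estimates of Narcowich et al. (2006) and the Lebesgue constant bounds of Hangelbroek et al. (2010) depend on the mesh ratio. Ehring et al. (2025) reduce convergence beyond the native space to uniform boundedness of the interpolation operators, and verify it for quasi-uniform points on an interval.

**Sample path bounds** hold with high probability when the function is drawn from the prior (Lederer et al., 2019). They do not cover every member of a given class.

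None of these decides whether a bound for all sample sets can hold below $d/2$, and none excludes such a bound for all kernels at once.

Several known ideas are used below. The construction uses the Markovian structure of Brownian and Ornstein–Uhlenbeck kernels (cf. Ding & Zhang, 2018), a convexity argument in the manner of Kato (1972), and the discrete Remez inequality of Yomdin (2011). The impossibility proof combines the smoothing property of the Radon transform (Natterer, 1986) with antithetic stratified sampling (Haber, 1967). Its mechanism is that averaging over a surface makes a normal derivative a bounded functional. The same mechanism underlies the counterexample of Schwartz (1948) to spectral synthesis in three dimensions.

## 3. Enclosing kernels

Let $\Omega\subset\mathbb R^d$ be a closed cube. For $\alpha>0$, the space $C^\alpha$ consists of the functions whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$. Its norm is denoted by $\|\cdot\|_\alpha$. Thus $\alpha=1$ gives the Lipschitz functions.

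A kernel $\kappa$ on $\Omega$ is assumed to be continuous and strictly positive definite. Its native space is $\mathcal H$, and $\kappa_y=\kappa(\cdot,y)$. For a finite set $X\subset\Omega$, the noise-free posterior mean is $\mu_Xf(x)=\sum_{y\in X}w_yf(y)$, and the posterior standard deviation is $\sigma_X(x)$. On $\mathcal H$, the operator $\mu_X$ is the orthogonal projection onto $\operatorname{span}\{\kappa_y:y\in X\}$.

For a finitely supported signed measure $\nu$ with masses $\nu_y$, write $\nu(f)=\sum\nu_yf(y)$ and $\kappa\nu=\sum\nu_y\kappa_y$. The *residual measure* $\nu=\delta_x-\sum w_y\delta_y$ satisfies

$$\nu(f)=f(x)-\mu_Xf(x),\qquad \kappa\nu=0\ \text{ on }X,\qquad \nu(\kappa\nu)=\sigma_X(x)^2. \tag{1}$$

**Definition 1.** The kernel *encloses* $C^\alpha$ if there is a constant $C$ such that

$$|f(x)-\mu_Xf(x)|\le C\|f\|_\alpha\,\sigma_X(x)$$

for all $f\in C^\alpha$, all finite $X\subset\Omega$ and all $x\in\Omega$.

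Multiplying $\kappa$ by $\lambda^2$ leaves $\mu_X$ unchanged and multiplies $\sigma_X$ by $\lambda$. Hence the scale $\lambda\ge C\|f\|_\alpha$ gives the inequality $\mu_Xf+\sigma_X\ge f$ used by D-Bay. Since $f$ can be replaced by $-f$, the one-sided and two-sided requirements are equivalent.

An enclosing kernel is *universal*, meaning that $\mathcal H$ is dense in $C(\Omega)$. Indeed, $\sigma_X(x)\le\min_{y\in X}\|\kappa_x-\kappa_y\|_{\mathcal H}$, so $\mu_Xf\to f$ uniformly for smooth $f$ as $X$ fills $\Omega$.

**Definition 2.** The kernel is *regular* if $1,x_1,\dots,x_d$ are uniform limits of Lipschitz functions that belong to $\mathcal H$.

Every kernel whose native space contains the affine functions is regular. So is every universal kernel that is Lipschitz in each argument, and every universal kernel that is the restriction of a stationary kernel on $\mathbb R^d$ (mollify the functions $\kappa_y$). This covers the Matérn and squared exponential kernels. It also covers products of Dirichlet kernels on any closed cube inside $(0,1)^d$.

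## 4. The shell kernel

Let $d\ge2$ and $\alpha>(d-1)/2$. Decreasing $\alpha$ only strengthens the enclosure, so assume $\alpha<d/2$. Define

$$k=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad \gamma=\frac{2\alpha-d+1}4,\qquad \beta=\alpha-\gamma=\frac{d-1}2+\gamma .$$

Then $k<\alpha<k+1$ and $2k+1\le d$. Unless stated otherwise, polynomials have degree at most $k$. The vector of monomials of degree at most $k$ is denoted by $\pi(y)$.

The construction depends on a number $b=2^{-n}\le1/8$, which is fixed in Lemma 4. Until the end of Section 5.1, constants $c$ and $C$ depend only on $d$ and $\alpha$, while $C_b$ may also depend on $b$.

The kernel is a sum over a tree of cubes. In the bulk of a cube, the contribution of that cube is a random polynomial up to a very small term. Near the boundary, the coefficients of this polynomial follow a Brownian motion across a Cantor set of thin shells. The construction has four steps.

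**(1) Subdivision.** Let $I=(0,1)^d$ and $\rho(y)=\operatorname{dist}(y,\partial I)$. Let $\Gamma\subset[0,1]$ be the symmetric Cantor set with contraction ratio $2^{-1/\gamma}$. It is covered by $C2^{i\gamma}$ intervals of length $2^{-i}$. Let $\psi$ be its Cantor function, extended by $0$ on the left and by $1$ on the right. Put

$$\tau(y)=\psi\big(\rho(y)/b-1\big),\qquad F=\{y\in I:\rho(y)/b-1\in\Gamma\}.$$

The *children* of $I$ are the maximal open dyadic subcubes of side at most $b$ that do not meet $F$. The function $\tau$ is constant on each child. The children contained in $\{\rho>2b\}$ have side $b$ and are called *bulk* children. The others are *outer* children. The *core* of $I$ is $\{\rho\ge b\}$, and each child is contained in the core or disjoint from it. The *skeleton* $\Sigma$ is $\bar I$ with all children removed.

At most $C2^{i\gamma}(2^i/b)^{d-1}$ dyadic cubes of side $2^{-i}b$ meet $F$. A child of side less than $b$ has a dyadic parent that meets $F$. The same bound therefore holds for the number of outer children of side $2^{-i}b$, for all $i\ge0$. With $r_R$ denoting the side of a cube $R$, this gives

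$$\sum_{R\ \mathrm{outer}}r_R^{2\beta}\le Cb^{2\gamma},\qquad \sum_{R\ \mathrm{child}}r_R^{2\beta}\le C_b. \tag{2}$$

The subdivision is repeated in each child by scaling and translation. The resulting cubes, including $I$, are the *nodes*. Each node has its own core, skeleton and children. A node of generation $j$ has side at most $b^j$.

**(2) Extension.** Appendix A provides a bounded linear operator $A:C(\partial I)\to C(\bar I)$ with three properties: $Ag=g$ on $\partial I$, $A$ reproduces polynomials, and $Ag$ is a polynomial on the core of every node. Let $A_Q$ be its copy on the node $Q$.

For $g\in C(\Sigma)$, let $Gg$ equal $g$ on $\Sigma$ and $A_R(g|_{\partial R})$ on each child $R$. The function $Gg$ is continuous, because the $A_R$ are uniformly bounded and reproduce constants, and only finitely many children exceed any given size. Define

$$Dg=Gg-A(g|_{\partial I}).$$

The operator $D:C(\Sigma)\to C(\bar I)$ is bounded and annihilates polynomials. Each $Dg$ vanishes on $\partial I$ and is a polynomial on the core of every node other than $I$.

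**(3) Skeleton features.** The skeleton has box dimension at most $d-1+\gamma<2\alpha$. As shown in Appendix B, there are consequently $\varphi_1,\varphi_2,\ldots\in C(\Sigma)$, with $\sum\varphi_i^2$ uniformly convergent, such that every $g\in C^\alpha(\bar I)$ satisfies

$$g|_\Sigma=\sum_i c_i\varphi_i\quad\text{with}\quad\|(c_i)\|_{\ell^2}\le C_b\|g\|_\alpha. \tag{3}$$

Put $\zeta(y)=\varepsilon\,(D\varphi_i(y))_i$. By duality in $\ell^2$,

$$\sup_{\bar I}\sum_{i>j}(D\varphi_i)^2\le\|D\|^2\sup_\Sigma\sum_{i>j}\varphi_i^2 .$$

Hence $\zeta:\bar I\to\ell^2$ is continuous. Choose $\varepsilon>0$ such that $|\zeta|\le b^d$.

**(4) Assembly.** With $L=2b^{-2d}$, define

$$\kappa_I(y,z)=\min\{\tau(y),\tau(z)\}\,\langle\pi(y),\pi(z)\rangle+e^{-L|\tau(y)-\tau(z)|}\,\langle\zeta(y),\zeta(z)\rangle \tag{4}$$

on $I\times I$, and extend it by zero. This function is continuous and positive semidefinite, and $\kappa_I(y,y)\le C$. Let $\kappa_Q$ be its copy on the node $Q$, multiplied by $r_Q^{2\gamma}$. The *shell kernel* is

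$$\kappa=\sum_Q\kappa_Q,\qquad\text{restricted to }\Omega=[1/4,3/4]^d .$$

The nodes containing a given point form a chain with geometrically decreasing sides. The series therefore converges uniformly, and $\kappa$ is continuous. Since $\tau=1$ on $\Omega$, the native space contains all polynomials of degree at most $k$. Strict positive definiteness follows from Lemma 1 below.

## 5. Theoretical analysis

The analysis has two parts. Section 5.1 shows that the shell kernel encloses $C^\alpha$. Section 5.2 shows that enclosure fails at lower smoothness.

### 5.1 Enclosure above the threshold

For a finitely supported signed measure $\nu$ on $\Omega$, define the energies

$$e_Q^2=\nu(\kappa_Q\nu),\qquad E_Q=\sum_{Q'\subseteq Q}e_{Q'}^2 ,$$

where the sum runs over nodes. The first lemma bounds $\nu(f)$ in terms of these energies.

**Lemma 1.** *For all $f\in C^\alpha(\Omega)$,*

$$|\nu(f)|\le C_b\|f\|_\alpha\sum_Qr_Q^\beta e_Q .$$

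*In particular, the shell kernel is strictly positive definite.*

*Proof.* Extend $f$ to a compactly supported function on $I$ with comparable norm. Let $f_Q$ be the result of applying the copy of $D$ on $Q$ to $f$, extended by zero.

The sum of the $f_Q$ over generations $0,\dots,j-1$ telescopes. It equals $A_Q(f|_{\partial Q})$ on each node $Q$ of generation $j$, and $f$ elsewhere. Since $A$ is bounded and reproduces constants, $\sum_Qf_Q=f$.

Because $D$ annihilates polynomials, a Taylor polynomial may be subtracted from $f$ without changing $f_Q$. After rescaling $Q$ to $I$, the remainder has $C^\alpha$ norm at most $Cr_Q^\alpha\|f\|_\alpha$. By (3),

$$f_Q=\langle c,\zeta_Q\rangle\quad\text{with}\quad|c|\le C_br_Q^\alpha\|f\|_\alpha ,$$

where $\zeta_Q$ is the copy of $\zeta$ on $Q$.

The constant $1$ has squared norm $1+L/2$ in the native space of $e^{-L|s-t|}$ on $[0,1]$. Hence $e^{-L|s-t|}-(1+L/2)^{-1}$ is positive semidefinite there, and (4) gives

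$$r_Q^{2\gamma}|\nu(\zeta_Q)|^2\le(1+L/2)\,e_Q^2 .$$

Thus $|\nu(f_Q)|\le C_b\|f\|_\alpha r_Q^\beta e_Q$, and summation proves the bound. If $\nu(\kappa\nu)=0$, then $\nu$ annihilates $C^\alpha$, so $\nu=0$. ∎

From now on, $\nu$ is the residual measure of a set $X$ and a point $x\notin X$. By (1), $E_I=\sigma_X(x)^2$. It remains to show that the energy cannot spread evenly over the roughly $b^{-d}$ bulk children of a node.

Fix a node $Q$ with $x\notin Q$. Rescale $Q$ to $I$ and divide the kernel by $r_Q^{2\gamma}$, which multiplies all energies by the same factor. The sum of $\kappa_{Q'}\nu$ over the proper ancestors $Q'$ of $Q$ is a polynomial $\langle w,\pi\rangle$ on the core of $Q$. This follows from step (2), since the function $\tau$ of each ancestor is constant on $Q$. Define

$$W(t)=w+\sum_{y\in Q}\nu_y\min\{t,\tau(y)\}\,\pi(y),\qquad O(t)=\sum_{y\in Q}\nu_ye^{-L|t-\tau(y)|}\zeta(y),$$

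for $t\ge0$ and $t\in\mathbb R$, respectively. For each child $R$, put $u_R=\sum_{Q'\subseteq R}\kappa_{Q'}\nu$. This function vanishes outside $R$. It satisfies $\nu(u_R)=E_R$ and, by the Cauchy–Schwarz inequality, $|u_R|^2\le CE_R$.

Since $\kappa\nu$ vanishes on $X$,

$$\langle W(\tau(y)),\pi(y)\rangle+\langle O(\tau(y)),\zeta(y)\rangle+\sum_Ru_R(y)=0\quad\text{for all }y\in X\text{ in the core of }Q. \tag{5}$$

Moreover, $-O''+L^2O=2L\sum_{y\in Q}\nu_y\zeta(y)\delta_{\tau(y)}$. Integration by parts gives

$$e_Q^2=\int_0^\infty|W'|^2+\frac1{2L}\int_{\mathbb R}\big(|O'|^2+L^2|O|^2\big),\qquad |O(t)|^2\le\int_{\mathbb R}|O||O'|\le e_Q^2. \tag{6}$$

Let $\mathcal E$ be the sum of $E_R$ over the bulk children. The next lemma shows that $\mathcal E$ can be large only if the polynomial seen in the bulk is large. This is the purpose of the shells.

**Lemma 2.** $\ \mathcal E\le|W(1)|\,e_Q+\tfrac12b^de_Q^2$.

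*Proof.* Let $V=(W,O/\sqrt{2L})$. Away from the finitely many values $\tau(y)$ with $y\in X\cap Q$,

$$\langle V,V''\rangle=\tfrac L2|O|^2\ge0 .$$

Let $t>0$ be one of these values. Every point with $\tau(y)=t$ lies in the core. By (5), the jump $[V']$ of the derivative at $t$ satisfies

$$\langle V(t),[V']\rangle=-\sum_{\tau(y)=t}\nu_y\big(\langle W(t),\pi(y)\rangle+\langle O(t),\zeta(y)\rangle\big)=\sum_{R:\ \tau=t\text{ on }R}E_R\ \ge0 .$$

For $\eta>0$, put $g=(|V|^2+\eta^2)^{1/2}$. Then $|g'|\le|V'|$. Between the jumps, $gg''=|V'|^2-g'^2+\langle V,V''\rangle\ge0$. At the jumps, $g\,[g']=\langle V,[V']\rangle\ge0$.

Hence $g$ is convex on $[0,\infty)$. It is also bounded, so it is nonincreasing. Since $\tau=1$ on the bulk children,

$$\frac{\mathcal E}{g(1)}\le g'(1+)-g'(1-)\le-g'(1-)\le g(0)-g(1)\le\int_0^1|V'|\le e_Q .$$

Let $\eta\to0$. By (6), $|V(1)|\le|W(1)|+e_Q/\sqrt{2L}$, and $1/\sqrt{2L}=b^d/2$. ∎

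A large polynomial cannot be small in many grid cubes. The following form of this fact is essentially that of Yomdin (2011).

**Lemma 3.** *Let $y_1,\dots,y_N$ lie in distinct dyadic subcubes of $I$ of side $b$, with $N\ge C_1b^{1-d}$ for a sufficiently large constant $C_1$. Then every polynomial $U=\langle a,\pi\rangle$ satisfies*

$$\sum_iU(y_i)^2\ge cN(Nb^d)^{2k}|a|^2 .$$

*Proof.* The cases $k=0$ and $a=0$ are trivial. Otherwise, two published bounds are used:

- The set $\{y\in I:|U(y)|\le t\}$ has volume at most $C(t/|a|)^{1/k}$ (Brudnyi & Ganzburg, 1973).
- The $s$-neighborhood of the zero set of a nonzero polynomial of degree at most $2k$ meets $I$ in volume at most $Cs$ (Wongkew, 1993).

Take $t=c(Nb^d)^k|a|$ with $c$ small. By the first bound, at most $N/4$ grid cubes are contained in $\{|U|\le t\}$. Any other cube that meets this set also meets $\{U^2=t^2\}$. By the second bound there are at most $Cb^{1-d}\le N/4$ such cubes. Thus $|U(y_i)|>t$ for at least $N/2$ indices. ∎

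**Lemma 4.** *If $b$ is sufficiently small, then every node $Q$ with $x\notin Q$ satisfies*

$$\sum_{R\ \mathrm{child\ of}\ Q}r_R^\beta E_R^{1/2}\le\tfrac12\,r_Q^\beta E_Q^{1/2}.$$

*Proof.* Rescale as above, and let $N\le b^{-d}$ be the number of bulk children that meet $X$. The other bulk children have $E_R=0$. We claim that

$$N\mathcal E\le Cb^{1-d}E_Q. \tag{7}$$

*Case 1:* $N<C_1b^{1-d}$ or $\mathcal E\le b^de_Q^2$. Then (7) is immediate.

*Case 2:* $N\ge C_1b^{1-d}$ and $\mathcal E>b^de_Q^2$. Lemma 2 gives $e_Q>0$ and $|W(1)|\ge\mathcal E/(2e_Q)$. Put $U=\langle W(1),\pi\rangle$, and choose $y_R\in X\cap R$ in each of the $N$ children. By (5) and (6),

$$\sum_RU(y_R)^2\le2Nb^{2d}e_Q^2+C\mathcal E\le C\mathcal E .$$

Lemma 3 now yields $N\mathcal E\,(Nb^d)^{2k}\le Ce_Q^2$. Multiplying by $\mathcal E^{2k}\le E_Q^{2k}$ gives

$$(N\mathcal E)^{2k+1}\le Cb^{-2kd}E_Q^{2k+1}.$$

The inequality $2k+1\le d$ is equivalent to $2kd/(2k+1)\le d-1$, so (7) follows.

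By the Cauchy–Schwarz inequality and (7), the bulk children contribute at most $b^\beta(N\mathcal E)^{1/2}\le Cb^\gamma E_Q^{1/2}$. By (2), the outer children also contribute at most $Cb^\gamma E_Q^{1/2}$. The constant does not depend on $b$, so $b$ can be fixed such that $2Cb^\gamma\le1/2$. ∎

**Theorem 1.** *For $d\ge2$ and $\alpha>(d-1)/2$, the shell kernel encloses $C^\alpha$. For $d\ge3$ its native space contains the affine functions, so it is regular.*

*Proof.* Let $S_j$ be the sum of $r_Q^\beta E_Q^{1/2}$ over the nodes of generation $j$. Then $S_0=\sigma_X(x)$. At most one node in each generation contains $x$. Apply (2) and the Cauchy–Schwarz inequality to that node, and Lemma 4 to all others. This gives

$$S_{j+1}\le\tfrac12S_j+C_b\,b^{\beta j}\sigma_X(x).$$

Therefore $\sum_jS_j\le C_b\,\sigma_X(x)$. Since $e_Q\le E_Q^{1/2}$, Lemma 1 and (1) prove the enclosure for $x\notin X$. For $x\in X$ it is trivial. Finally, $k\ge1$ when $d\ge3$. ∎

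### 5.2 Failure at and below the threshold

In this section $\kappa$ is an arbitrary kernel. Constants may depend on $\kappa$ and on the functions fixed in Lemma 5, but not on the scale $r$.

The samples will be placed on two nearby level sets of a native space function. They are far apart compared with the difference between the two levels, so the data are those of a function with very small $C^\alpha$ norm. Nevertheless, averaging over the samples detects the derivative across the level sets, and the posterior mean extrapolates it.

**Lemma 5.** *Let $n\ge3$ and $1\le m\le n-1$. Let $h,u_1,u_2,u_3\in\mathcal H$ with $1/2\le h\le2$. Let $y:[0,1]^n\to\Omega$ be an injective Borel map such that*

$$u_i(y(p))=p_i\,h(y(p))\qquad(i=1,2,3).$$

*Then there are $x_0\in\Omega$ and $c>0$ with the following property. Along a sequence $r\to0$, there are numbers $0<\delta=o(r^{m/2})$, disjoint finite sets $P_0,P_1\subset[0,1]^n$, and functions $v\in\mathcal H$ such that:*

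1. *any two points of $P=P_0\cup P_1$ differ by at least $r$ in one of the last $m$ coordinates;*
2. *$v=0$ on $y(P_0)$ and $v=\delta h$ on $y(P_1)$;*
3. *$|\mu_Xv(x_0)|\ge c$ for $X=y(P)$.*

*Proof.* Put $Z(p)=\kappa_{y(p)}/h(y(p))$, extended by zero outside $[0,1]^n$. This is a bounded Borel map into the separable space $\mathcal H$. Translation is continuous in $L^2(\mathbb R^n;\mathcal H)$, so

$$\eta(r)=r+\sup_{|w|\le4\sqrt r}\|Z(\cdot+w)-Z\|_{L^2}\longrightarrow0 .$$

Let $1/(4r)$ be a large integer, and put $\delta=\eta(r)r^{m/2}$ and $N=(4r)^{-m}$.

*The random sample set.* Write $p=(p_1,q)$ and $\bar q=(p_2,p_3)$. For $j\in\{0,\dots,1/(4r)-1\}^m$, define

$$B_j=[0,1]^{n-1-m}\times\big(4rj+[0,r]^m\big),$$

and let $B_j'$ be its translate by $2r$ in the last coordinate. Independently for each $j$, choose a uniform point of $B_j$ and take its translate in $B_j'$. Label these two points $q_j^0,q_j^1$ in uniformly random order.

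For $t\in[1/4,1/2]$ and $\theta\in[0,1/8]^2$, put

$$p_j^s=\big(t+\theta\cdot\bar q_j^{\,s}+s\delta,\ q_j^s\big)\quad(s=0,1),\qquad \ell=\frac1N\sum_j\big(Z(p_j^1)-Z(p_j^0)\big).$$

Let $P_s=\{p_j^s\}_j$ and $v=u_1-\theta_1u_2-\theta_2u_3-th$. Properties 1 and 2 hold, and $\langle v,\ell\rangle_{\mathcal H}=\delta$.

*The mean of $\ell$.* Let $B$ be the union of all $B_j$ and $B_j'$. Its volume $|B|=2\cdot4^{-m}$ does not depend on $r$. Define

$$\bar Z(p_1,p_2,p_3)=\frac1{|B|}\int Z(p)\,\mathbf 1_B(q)\,dp_4\cdots dp_n,\qquad M_\theta(t)=\int_{\mathbb R^2}\bar Z(t+\theta\cdot z,z)\,dz .$$

Then $\mathbb E\ell=M_\theta(t+\delta)-M_\theta(t)$. The Fourier transform of $M_\theta$ at $\omega$ is $\widehat{\bar Z}(\omega,-\omega\theta)$. By Plancherel's theorem,

$$\iint\|\mathbb E\ell\|_{\mathcal H}^2\,dt\,d\theta\le C\delta^2\int_{\mathbb R}\int_{\mathbb R^2}\omega^2\big\|\widehat{\bar Z}(\omega,-\omega\theta)\big\|_{\mathcal H}^2\,d\theta\,d\omega\le C\delta^2\|\bar Z\|_{L^2}^2\le C\delta^2 .$$

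Here the factor $\omega^2$ is exactly the Jacobian of $\theta\mapsto-\omega\theta$. This is where three dimensions are needed.

*The variance of $\ell$.* For fixed $\theta$, the difference $p_j^1-p_j^0$ takes only two values, both of length at most $4\sqrt r$. By independence,

$$\iint\mathbb E\|\ell-\mathbb E\ell\|_{\mathcal H}^2\,dt\,d\theta\le\frac1{N^2}\sum_j\iint\mathbb E\|Z(p_j^1)-Z(p_j^0)\|_{\mathcal H}^2\,dt\,d\theta\le\frac{C\eta(r)^2}N\le C\delta^2 .$$

Consequently, some choice of $t$, $\theta$ and the points gives $\|\ell\|_{\mathcal H}\le C_0\delta$. Since $\ell$ lies in the range of $\mu_X$ and $\langle v,\ell\rangle_{\mathcal H}=\delta$, the function $g=\mu_Xv$ satisfies $\|g\|_{\mathcal H}\ge1/C_0$.

*From the norm to a point value.* Approximate each of $h,u_1,u_2,u_3$ in $\mathcal H$, within $1/(8C_0)$, by a combination of the $\kappa_z$ with $z$ in a finite set $S$. This set does not depend on $r$. Then $v$ is within $1/(2C_0)$ of a combination $\sum_{z\in S}a_z\kappa_z$ with bounded coefficients. Since $\langle g,v\rangle_{\mathcal H}=\|g\|_{\mathcal H}^2$,

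$$\sum_{z\in S}a_zg(z)\ge\|g\|_{\mathcal H}^2-\frac{\|g\|_{\mathcal H}}{2C_0}\ge\frac1{2C_0^2}.$$

Along a subsequence, one fixed $x_0\in S$ therefore satisfies property 3. ∎

**Theorem 2.** *Let $d\ge3$ and $\alpha>0$. Suppose that either*

- *(a) $\kappa$ is regular and $\alpha\le(d-1)/2$, or*
- *(b) $\kappa$ is universal and $\alpha\le(d-3)/2$.*

*Then there are $f\in C^\alpha$ and $x_0\in\Omega$ such that $\sup_X|\mu_Xf(x_0)|=\infty$. In particular, no regular kernel encloses $C^\alpha$ for $\alpha\le(d-1)/2$, and no continuous kernel does so for $\alpha\le(d-3)/2$.*

*Proof.* Rescale $\Omega$ to $[-1,2]^d$. Choose $h,u_1,\dots,u_d\in\mathcal H$ uniformly close to $1,x_1,\dots,x_d$, and choose them Lipschitz in case (a). Define

$$\begin{aligned}\text{(a)}\quad&\Phi=(u_1/h,\dots,u_d/h),&&m=d-1,\\ \text{(b)}\quad&\Phi=(u_1/h,u_2/h,u_3/h,x_4,\dots,x_d),&&m=d-3.\end{aligned}$$

We may assume $1/2\le h\le2$ and $|\Phi(x)-x|_\infty\le1$. For $p\in[0,1]^d$, the map $x\mapsto p+x-\Phi(x)$ sends $\Omega$ into itself. By Brouwer's theorem, $\Phi^{-1}(p)$ is nonempty. Its lexicographically smallest point $y(p)$ defines an injective Borel map, to which Lemma 5 applies with $n=d$.

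The last $m$ components of $\Phi$ are Lipschitz, so distinct points of $X$ are at distance at least $c'r$ from each other. Let $\chi$ be a smooth function supported in the ball of radius $c'/3$, with $\chi(0)=1$. Then

$$f_r(x)=\sum_{z\in X}v(z)\,\chi\big((x-z)/r\big)$$

agrees with $v$ on $X$. Since $\alpha\le m/2$,

$$\|f_r\|_\alpha\le C\delta r^{-\alpha}\to0,\qquad\text{whereas}\qquad|\mu_Xf_r(x_0)|\ge c .$$

The functionals $f\mapsto\mu_Xf(x_0)$ thus have unbounded norms on $C^\alpha$. The uniform boundedness principle provides a single function $f$ on which they are unbounded.

This excludes enclosure, because $\sigma_X(x_0)^2\le\kappa(x_0,x_0)$. For the last assertion, recall that an enclosing kernel is universal. ∎

### 5.3 Summary

For $d\ge3$, Theorems 1 and 2 show that a regular kernel enclosing $C^\alpha$ exists **if and only if $\alpha>(d-1)/2$**. This is half a derivative below the threshold for containment in a native space. Among all continuous kernels, the critical exponent lies between $(d-3)/2$ and $(d-1)/2$.

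## 6. Consequences for D-Bay

Consider first a leaf agent with $d\ge2$ variables and a utility $f\in C^\alpha$, where $\alpha>(d-1)/2$ and a bound on $\|f\|_\alpha$ is known. By Theorem 1, a scaled shell kernel satisfies $|f-\mu_Xf|\le\sigma_X$ at every step. If the agent samples at a maximizer $x$ of $\mu_Xf+\sigma_X$, then

$$\max f-f(x)\le2\sigma_X(x).$$

This error certificate tends to zero, because $\kappa$ is continuous and the distance from a new sample to the earlier ones tends to zero.

An agent with children is in a different position. It observes utility messages, which are maxima over the variables of its descendants. For the Dirichlet kernel the weights $w_y$ are nonnegative, so the upper bound passes from a family of functions to its maximum. In higher dimensions enclosures do not propagate in this way, even if the utilities are chosen to suit the kernel.

**Corollary 1.** *Let $\kappa$ be universal, and let $\mathcal B$ be the set of functions $f$ with $|f-\mu_Xf|\le\sigma_X$ for all $X$.*

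1. *If $d\ge3$, there is no constant $C$ such that all finite maxima of members of $\mathcal B$ lie in $C\mathcal B$.*
2. *If $d\ge6$, there is a point $x_0$ such that $V(x_0)-\mu_XV(x_0)$ is unbounded above, as $X$ ranges over finite sets and $V$ over finite maxima of functions in the unit ball of $\mathcal H$.*

*Proof.* As in Theorem 2, the map $\Phi=(u_1/h,\dots,u_d/h)$ has a Borel section over $[0,1]^d$.

For the first part, evaluate the section at $(p,0,\dots,0)$ for $p\in[0,1]^3$, and apply Lemma 5 with $n=3$ and $m=2$. The function

$$V=\max\Big\{0,\ \max_{a\in P_1}\ \min_{i\in\{2,3\},\,\pm}\Big(\delta h\pm\frac\delta r(u_i-a_ih)\Big)\Big\}$$

agrees with $v$ on $X$. It is built from functions of native space norm $O(\delta/r)=o(1)$. The set $\mathcal B$ is symmetric and contains the unit ball of $\mathcal H$. If $C$ existed, then $V\in o(1)\mathcal B$. Since also $V(x_0)\to0$, it would follow that $\mu_XV(x_0)\to0$, contradicting Lemma 5.

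For the second part, evaluate the section at $(p,|q|^2/4,0,\dots,0)$ for $p=(p_1,q)\in[0,1]^5$. Apply Lemma 5 with $n=5$ and $m=4$. For $a\in P$, put

$$g_a=\delta h-\frac{\delta}{r^2}\Big(4u_6-2\sum_{i=2}^5a_iu_i+\sum_{i=2}^5a_i^2\,h\Big).$$

At $y(p)$ this equals $\delta h\cdot\big(1-r^{-2}\sum_{i=2}^5(p_i-a_i)^2\big)$. It is therefore $\delta h$ at $y(a)$ and nonpositive on the rest of $X$. Moreover, $\|g_a\|_{\mathcal H}\le C\delta/r^2\to0$.

Let $V_s=\max\{0,\max_{a\in P_s}g_a\}$. On $X$ we have $V_1=v$ and $V_0=\delta h-v$. Since $\mu_Xh(x_0)$ is bounded, for small $r$ one of these two nonnegative functions has posterior mean at most $-c/2$ at $x_0$. Dividing that function by $C\delta/r^2$ proves the claim. ∎

## 7. Conclusions

The enclosure property behind D-Bay has been studied for agents with several variables. For $d\ge3$ and regular kernels, it can be achieved on $C^\alpha$ exactly when $\alpha>(d-1)/2$. For Lipschitz utilities it fails for every regular kernel from three variables on, and for every continuous kernel from five variables on. An agent with that many variables can keep the guarantee by nesting one-dimensional models, as D-Bay does between agents.

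The shell kernel establishes existence. Its constants are large, and no claim is made about its practical efficiency. Two questions remain open. The first is whether a Matérn kernel attains the exponent $(d-1)/2$. The second is whether a continuous kernel that is not regular can enclose $C^\alpha$ for some $(d-3)/2<\alpha\le(d-1)/2$. The latter range contains the Lipschitz functions of three and four variables.

## Appendix A. The extension operator

Any two cores are nested or disjoint, and each core lies in a maximal one. The maximal cores are disjoint compact sets that miss $\partial I$, and only finitely many exceed any given diameter. Collapsing each of them to a point therefore gives a compact metrizable quotient of $\bar I$ (Daverman, 1986). The boundary $\partial I$ embeds in this quotient as a closed subset.

The Borsuk–Dugundji theorem states that continuous functions on a closed subset of a compact metric space admit a linear extension operator of norm one (Dugundji, 1951). Pulling it back gives a bounded linear extension operator $\Lambda:C(\partial I)\to C(\bar I)$ such that every $\Lambda g$ is constant on every core.

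A polynomial of degree $k<2d$ that vanishes on the $2d$ faces of $I$ is zero. Hence there is a bounded linear map $\Pi$ from $C(\partial I)$ to the polynomials that reproduces them. The operator

$$Ag=\Pi g+\Lambda\big(g-(\Pi g)|_{\partial I}\big)$$

has the three properties required in Section 4.

## Appendix B. Expansion on the skeleton

Consider a dyadic subcube of $I$ of side $2^{-j}\le b$ whose closure meets $\Sigma$. Either it meets $F$, or it lies in a child $R$ and touches $\partial R$. By the counts in Section 4, the number of such cubes is at most

$$C_b2^{j(d-1+\gamma)}+C\sum_{r_R\ge2^{-j}}(2^jr_R)^{d-1}\le C_b2^{j(d-1+\gamma)}. \tag{8}$$

Let $\chi_{j,v}$ be the multilinear hat functions of the grid $2^{-j}\mathbb Z^d\cap\bar I$. For $g\in C^\alpha(\bar I)$, let $T_vg$ be its Taylor polynomial of degree $k$ at $v$. The functions $g_j=\sum_v\chi_{j,v}T_vg$ converge uniformly to $g$, and

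$$g_j-g_{j-1}=\sum_{v,w}\chi_{j,v}\,\chi_{j-1,w}\,(T_vg-T_wg).$$

If the two supports overlap, the coefficients of $T_vg-T_wg$ in the basis $\pi(2^j(y-v))$ are at most $C2^{-j\alpha}\|g\|_\alpha$.

Take as the functions $\varphi_i$ the components of $\chi_{0,v}(y)\pi(y-v)$ and of

$$2^{-j\gamma}\chi_{j,v}(y)\,\chi_{j-1,w}(y)\,\pi\big(2^j(y-v)\big)\qquad(j\ge1),$$

omitting those that vanish on $\Sigma$. At each point only boundedly many functions of each level are nonzero, so $\sum\varphi_i^2$ converges uniformly. By (8), the coefficients of $g$ satisfy

$$\sum_ic_i^2\le C_b\|g\|_\alpha^2\sum_{j\ge0}2^{j(d-1+\gamma)}2^{-2j(\alpha-\gamma)}=C_b\|g\|_\alpha^2\sum_{j\ge0}2^{-j\gamma}.$$

This proves (3).
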